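# No Robust Global Delay Compensation for Frictionless Chaotic Mechanical Systems with Bounded or Inexact Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract**

With an exact model, predictor feedback compensates any delay in a forward complete system. For globally Lipschitz strict-feedback systems it also tolerates disturbances. We show that no design has this robustness for large classes of frictionless mechanical systems with compact configuration space. However short the delay, an arbitrarily small disturbance makes some closed-loop solution unbounded. Our first result concerns bounded inputs and additive disturbances. It covers generic inertia metrics in dimension at least two when the actuators exert potential forces, and every inertia metric on a surface of genus at least two when they exert joint torques. Our second result concerns Anosov free motion. It places no restriction on the controller or the size of its inputs, provided that the disturbance may also include an arbitrarily small relative actuator error. For fully actuated systems in the first setting, with a small fixed relative error, the largest speed that can be handled with delay $D$ and additive disturbance level $\varepsilon$ is of order $\log(1/\varepsilon)/D$. In constant negative curvature we find the exact constant, which a predictor attains.

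## 1. Introduction

<u>Summary of Results of the Paper.</u> Karafyllis and Krstic [13] gave two global designs for nonlinear systems with input and output delays. The first applies to forward complete systems that satisfy stabilizability and observability hypotheses, and it assumes an exact model. The second gives input-to-state stability (ISS), but only for globally Lipschitz strict-feedback systems. This leaves a basic question. If a forward complete system can be stabilized robustly without delay, can it be stabilized robustly with delay?

We answer this question negatively for mechanical systems, which are a principal application of nonlinear predictors. They are forward complete, and the disturbance enters them as a force, with unit gain. When they are fully actuated and there is no delay, ordinary damping handles a disturbance of fixed size at every speed. We prove that, for the chaotic systems specified below, every positive delay reduces this margin to zero. The result applies to all controllers, even those that measure the whole state exactly. It rules out boundedness of solutions, and hence every global ISS estimate.

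<u>Problem Statement and Literature.</u> Let $Q$ be a smooth compact connected manifold without boundary, of dimension $n\ge2$, with the Riemannian metric given by the kinetic energy. We consider

$$\nabla_t\dot q=-\operatorname{grad}P(q)+\sum_{i=1}^m w_i(t)F_i(q)+d(t),\qquad w(t)=u(t-\tau). \tag{1.1}$$

Here $\nabla_t\dot q$ is the covariant acceleration, $P\ge0$ is a smooth potential, the $F_i$ are smooth vector fields and $d$ is the disturbance. The state is $x=(q,\dot q)\in TQ$, and $|x|:=|\dot q|$ is the speed. The power of the actuators is $w\cdot\alpha(x)$, where $\alpha_i(x):=\langle F_i(q),\dot q\rangle$. The one-form $\alpha_i$ is exact for a potential force and closed for a joint torque.

With a measurement delay $r$, the total delay is $D=r+\tau>0$. A *controller with delay $D$* is any map from $C^1$ motions $q:[0,\infty)\to Q$ to measurable, locally bounded inputs $w$ such that:

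* the input on $[0,D)$, which is fixed by the data stored before time zero, is the same for all motions;
* motions that agree on $[0,t]$ produce inputs that agree on $[0,t+D)$.

Observers, predictors, sampling and zero-order holds are all included. If the stored state history is required to be continuous at time zero, the definition applies with any smaller $D$.

A *closed-loop solution* is a motion with locally absolutely continuous velocity that satisfies (1.1) almost everywhere with the input assigned to it. We consider disturbances with

$$|d(t)|\le a(t):=\varepsilon+\mu|w(t)|, \tag{1.2}$$

where $\varepsilon$ is the additive level and $\mu$ is a relative actuator error.

For $d=0$, an exact predictor reproduces the delay-free state-feedback loop after time $D$ [14,19]; see [2] for manipulators. Global designs with approximate predictors have been developed for globally Lipschitz systems [13,15,25] and for systems with a compact absorbing set [16]. The robustness results of [22] for Euler–Lagrange systems and of [3] for learned predictors are semiglobal. Limits on feedback for a different problem, sampled control with an unknown nonlinearity, are proved in [24].

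Our proofs use three existing ideas.

* Chaotic trajectories can be steered by tiny forces [23].
* A prescribed time-dependent potential can give unbounded energy to orbits that follow a suitable itinerary. This is Mather's acceleration mechanism [4,7,10], and it is the closest earlier work.
* Liouville's theorem forbids compressing phase space in open loop [18].

In our problem the forcing is chosen by an opponent who observes the motion and tries to remove its energy. It has no periodicity or regularity, it is known only $D$ units of time ahead, and in Section 3 it has no bound.

<u>Two Obstructions Provided in the Paper.</u>

*1st Case (Section 2):* The inputs are bounded, and the free motion has a mixing hyperbolic set on which the actuators do little work on average. Section 4 compares the resulting speed limit with what a predictor achieves.

*2nd Case (Section 3):* The inputs and the fields $F_i$ are arbitrary, the free motion is Anosov, and $\mu>0$.

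In both cases the destabilizing disturbance is built from three components.

*1st Component:* A small push along the velocity, which supplies energy.

*2nd Component:* A planned motion along which the input already committed by the controller fails to remove that energy.

*3rd Component:* A small correction, amplified by the chaos within the delay, which puts the system on the planned motion.

*Notation.*

* $SQ$ is the unit tangent bundle and $\Phi^t$ is the geodesic flow, that is, the free motion.
* Nonzero tangent vectors are identified with points of $SQ\times\Re$ through their direction and the logarithm of their speed. We write $\operatorname{dist}$ for the product distance. For $\Lambda\subseteq SQ$ we put $\hat\Lambda:=\Lambda\times\Re$.
* $X$ is the generator of $\Phi^t$, and $Z$ is the unit vector field along $\Re$. On $SQ$ we have $d\Phi^tX=X$ and $d\Phi^tZ=Z+tX$.
* Working *at scale $V$* means multiplying time by $V$. This divides speeds by $V$ and forces by $V^2$, and preserves $\operatorname{dist}$.
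* A *basic set with rate* $\lambda>0$ is a compact, invariant, transitive, locally maximal set $\Lambda\subseteq SQ$ with an invariant splitting $T_\Lambda SQ=E^s\oplus E^u\oplus\Re X$ such that $d\Phi^t|_{E^s}$ and $d\Phi^{-t}|_{E^u}$ have norm at most $Ce^{-\lambda t}$ for $t\ge0$. "Mixing" means topologically mixing. The flow is *Anosov* if all of $SQ$ has such a splitting.

We use the following known facts.

**FACT:**

*(a) The splitting of a basic set is Hölder continuous. A basic set is either mixing or a suspension with constant return time [5,9].*

*(b) Let $\Lambda$ be a mixing basic set with rate $\lambda$. For every $\delta>0$ there is $G_0\ge0$ with the following property. For all $\rho\in(0,1)$ and $z,z'\in\Lambda$, some $\zeta\in\Lambda$ satisfies*
$$\operatorname{dist}(\zeta,z)\le\rho,\qquad \operatorname{dist}(\Phi^s\zeta,\Phi^sz')\le\delta\quad\text{for all }s\ge G_0+\lambda^{-1}\log(1/\rho).$$

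*(c) If the geodesic flow is Anosov, there are $c,s_0>0$ with the following property. For all $s\ge s_0$ and $z,z'\in SQ$, some $\zeta\in SQ$ satisfies $\operatorname{dist}(\zeta,z)\le e^{-cs}$ and $\operatorname{dist}(\Phi^s\zeta,z')\le e^{-cs}$.*

Part (b) is a form of Bowen's specification property [5]. Mixing and the local product structure give a point of $\Lambda$ on the local strong unstable manifold of $\Phi^Tz$ that follows $\Phi^Tz'$ within $\delta$ after a time depending only on $\delta$. One then flows this point back by $T$. Part (c) follows by applying exponential decay of correlations for contact Anosov flows [21] to bump functions of radius $e^{-cs}$.

## 2. Bounded Inputs

The following hypothesis involves only the inertia and the actuators.

**Hypothesis (H1):** *For every $\delta>0$, some mixing basic set carries an invariant probability measure $\nu$ with $\left|\int\alpha\,d\nu\right|\le\delta$.*

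**Proposition 2.1:** *Hypothesis (H1) holds in each of the following cases.*

*(a) The forms $\alpha_i$ are exact and the metric is generic. For $n=2$ this means a certain $C^2$-open and $C^2$-dense set of smooth metrics. For $n>2$ it means a $C^\infty$-residual subset of such a set.*

*(b) The forms $\alpha_i$ are closed, $Q$ is an orientable surface of genus at least two, and the metric is arbitrary.*

*(c) The geodesic flow is Anosov, and the forms $\alpha_i$ are arbitrary.*

The proof is in the Appendix. Our first main result follows.

**Theorem 2.2:** *Let $D,U,\mu,\gamma>0$. Let $\Lambda$ be a mixing basic set with rate $\lambda$ that carries an invariant probability measure $\nu$ with $\left|\int\alpha\,d\nu\right|\le\mu/10$. Then there is $v_*$ with the following property. For every $\varepsilon\in(0,1]$, every controller with delay $D$ and $|w|\le U$, and every*

$$v\ge v_*+(1+\gamma)\frac{\log(1/\varepsilon)}{\lambda D}, \tag{2.1}$$

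*there is a closed-loop solution that satisfies (1.2), has initial speed within $D$ of $v$, and obeys*

$$|x(t)|\ge|x(0)|-2+\varepsilon t/4\qquad\text{for all }t\ge0. \tag{2.2}$$

For bounded inputs the relative error can be absorbed in the additive one. Applying the theorem with $\varepsilon/2$ and $\mu=\varepsilon/(2U)$, where we may assume $\varepsilon\le1$, gives the next statement.

**Corollary 2.3:** *Assume (H1), and let $D,U,\varepsilon>0$. Every controller with delay $D$ and $|w|\le U$ has a closed-loop solution with $|d(t)|\le\varepsilon$ and $|x(t)|\to\infty$.*

The planned motions will solve (1.1) with the push included:

$$\nabla_t\dot q=f(t,x):=-\operatorname{grad}P(q)+\sum_i w_i(t)F_i(q)+\frac{a(t)}2\frac{\dot q}{\sqrt{1+|\dot q|^2}}. \tag{2.3}$$

We need two lemmas, both proved in the Appendix. They concern a general force $f(s,x)$, measurable in $s$ and smooth in $x$. We write $\|f(s)\|$ for its $C^1$ norm on $\{1/2\le|x|\le2\}$.

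**Lemma 2.4 (Correction of a Pseudo-Orbit):** *Let $\Lambda$ be a basic set with rate $\lambda$, and let $\theta\in(e^{-\lambda},1)$. There are $C,c_0>0$ and $\kappa\in(0,1/2]$ with the following property. Let $p\ge0$, $S\ge3$ and $J\ge p+S$ be integers, and let $\eta>0$ satisfy $\eta^\kappa S^3\le c_0$. Suppose that $\int_j^{j+1}\|f(s)\|ds\le\eta$ for $0\le j<J$, and let $\Psi_j$ be the solution map of $\nabla_s\dot q=f$ from time $j$ to time $j+1$.*

*Let $x_0,\dots,x_J$ lie within $\eta$ of $\Lambda$. Suppose that the defects $b_j:=\operatorname{dist}(\Psi_j(x_j),x_{j+1})$ vanish unless $p\le j<p+S$, and that $\beta:=\sum b_j\le\eta$. Put $\omega_j:=\theta^{\max(p-j,\,0,\,j-p-S)}$.*

*(i) If $J=p+S$, there is a solution $y$ of $\nabla_s\dot q=f$ with*

$$\operatorname{dist}(y(j),x_j)\le CS^2\beta\,\omega_j,\qquad 0\le j\le J. \tag{2.4}$$

*Whenever $x_j\in\Lambda$, this solution also satisfies*

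$$\operatorname{dist}(y(j),\hat\Lambda)\le C\sum_i\theta^{|j-i|}b_i+C\eta^\kappa S^2\beta. \tag{2.5}$$

*(ii) Let $J\ge p+S$ be arbitrary. Let $\pi_1,\pi_2$ be probability densities supported in the first and the last third of $[p,p+S]$, respectively. Then there are numbers $c_1,c_2$ with $|c_i|\le C\beta$ and a solution $y$ of*
$$\nabla_s\dot q=f+(c_1\pi_1(s)+c_2\pi_2(s))\dot q$$
*that satisfies (2.4).*

**Lemma 2.5 (Switching Between Nearby Solutions):** *Suppose that two solutions of $\nabla_s\dot q=f$ on $[0,1]$ have speeds in $[2/3,3/2]$ and stay within a sufficiently small distance $\delta$ of each other. Then there is a motion that equals the first near $0$, equals the second near $1$, stays within $C\delta$ of both, and satisfies*
$$|\nabla_s\dot q-f|\le C(1+\|f(s)\|)\delta.$$
*The constant $C$ and the required smallness depend only on the metric.*

**Proof of Theorem 2.2:**

*Step 1: Constants.* Choose $\theta\in(e^{-\lambda},1)$ and $h\in(0,D)$ with

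$$h\log(1/\theta)>\lambda D/(1+\gamma). \tag{2.6}$$

Choose $\delta>0$ so that $\alpha$ varies by at most $\mu/20$ between points of $SQ$ at distance at most $2\delta$. Choose a positive integer $K\ge40\max_{SQ}|\alpha|/\mu$. With $G_0$ from Fact (b), put

$$G=\lceil G_0+\lambda^{-1}\log(1/\rho)\rceil+2,\qquad S=5KG,\qquad \eta=\sqrt\rho .$$

Below, $C$ denotes constants that depend only on the system, $\Lambda$ and $\theta$. Since $S$ grows only logarithmically in $1/\rho$, we can fix $\rho$ so small that, for the finitely many constants $C$ that occur,

$$\eta^\kappa S^3\le c_0,\qquad CS^2\rho\le\min(\delta,\eta/2),\qquad C(\theta^G+\eta^\kappa S^2)\le1/2. \tag{2.7}$$

The number $v_*$ is chosen last. The symbols $O(1)$ and $o(1)$ refer to $v_*\to\infty$ and are uniform in $\varepsilon$, in time and in the controller.

*Step 2: The induction.* Set $f=0$ for $t<0$. We construct the motion $x$ from time $-h$ on. At stage $k$ we have:

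* an interval $I_k$ divided into $K$ equal slots, and the left endpoint $t_k$ of one of these slots;
* the motion $x$ on $[-h,t_k-h]$;
* a *plan* $y_k$, which solves (2.3) on $[t_k-h,t_k]$ and starts from $x(t_k-h)$.

The induction hypotheses are that $|x|\ge v-D-2$ so far, and that

$$\operatorname{dist}(y_k(t_k),\hat\Lambda)\le\rho,\qquad \operatorname{dist}(y_k(t),\hat\Lambda)\le\eta/2\quad\text{on }[t_k-h,t_k]. \tag{2.8}$$

We start with $I_0=[0,2KG/v]$, $t_0=0$, and a geodesic $y_0$ in $\hat\Lambda$ of speed $v$.

Put $V_k=|y_k(t_k)|$. All forces are bounded, so $V_k=|x(t_k-h)|+O(1)$. Hence $V_k\ge v-O(1)$, and $V_j=V_k+O(1)$ whenever $|t_j-t_k|\le D$.

The motion already constructed determines $w$ on $[0,t_k-h+D)$. This interval contains $[0,t_k+S/V_k]$. Let $I_{k+1}$ be the interval of length $2KG/V_k$ that follows $I_k$. Let $t_{k+1}$ be the left endpoint of a slot of $I_{k+1}$ on which $\int|w|$ is least. Then $t_{k+1}-t_k\ge G/V_k$, and $I_{k+1}$ ends before $t_k+S/V_k$.

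*Step 3: The next plan.* Since $\nu$ is invariant, averaging over $\nu$ shows that some $z'_k\in\Lambda$ satisfies

$$\int_{t_k}^{t_{k+1}}w(t)\cdot\alpha\big(\Phi^{V_k(t-t_k)}z'_k\big)dt\ge-\frac\mu{10}\int_{t_k}^{t_{k+1}}|w|\,dt. \tag{2.9}$$

By (2.8) and Fact (b), there is $\zeta_k\in\Lambda$ within $2\rho$ of the direction of $y_k(t_k)$ such that $\operatorname{dist}(\Phi^s\zeta_k,\Phi^sz'_k)\le\delta$ for $s\ge G$.

Work at scale $V_k$, and shift time so that $t_k$ becomes $p=\lfloor V_kh\rfloor$. Take $x_j=y_k(j)$ for $0\le j\le p$, and $x_{p+j}=\Phi^j\zeta_k$ for $1\le j\le S$. The rescaled force is $o(1)$. Thus $b_p\le C\rho$, the later defects are $o(1)$, and $\beta\le C\rho$.

Lemma 2.4(i) gives a solution $y_{k+1}$. Apply Gronwall's inequality between integer times and return to the original time. On the domain of $y_{k+1}$ we get

$$\operatorname{dist}(y_{k+1}(t),y_k(t))\le CS^2\rho\,\theta^{V_k(t_k-t)},\qquad t\le t_k, \tag{2.10}$$

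$$\operatorname{dist}\big(y_{k+1}(t),V_k\Phi^{V_k(t-t_k)}\zeta_k\big)\le CS^2\rho,\qquad t\ge t_k. \tag{2.11}$$

By (2.5) and (2.7),
$$\operatorname{dist}(y_{k+1}(t_{k+1}),\hat\Lambda)\le C(\theta^G+\eta^\kappa S^2)\rho+o(1)\le\rho .$$

Let $x$ follow $y_k$ until time $t_k-p/V_k$. It then switches to $y_{k+1}$ within time $1/V_k$ by Lemma 2.5, and follows $y_{k+1}$ until $t_{k+1}-h$. By (2.10), the extra force is at most $CV_k^2\theta^{V_kh}$. By (2.1) and (2.6), this is at most $\varepsilon/8$ when $v_*$ is large. So (1.2) holds, and $|x(0)|$ is within $D$ of $v$.

Fix $t\in[t_j,t_{j+1}]$. The plan at time $t$ is changed only by later stages with $t\le t_k\le t+h$. Their speeds $V_k$ agree within a factor of two, and their times are spaced by at least $G/V_k$. The changes (2.10) are therefore dominated by a geometric series. Consequently every later plan defined at $t$, and $x(t)$ itself, satisfies (2.11) with the geodesic of stage $j$ and a larger $C$. For $t\le0$ the same holds with $y_0$ as the geodesic. This proves the second part of (2.8) at stage $k+1$.

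*Step 4: Energy balance.* Let $e(t)\in SQ$ be the direction of $x(t)$. On $[t_j+G/V_j,t_{j+1}]$ it lies within $2\delta$ of $\Phi^{V_j(t-t_j)}z'_j$. The interval $[t_j,t_j+G/V_j]$ lies in the chosen slot. For $j\ge1$, that slot carries at most the fraction $1/K$ of $\int_{I_j}|w|$.

Summing (2.9) therefore gives, on the part of the motion constructed so far,

$$\int_0^tw\cdot\alpha(e)\,ds\ge-\Big(\frac\mu{10}+\frac\mu{20}+\frac\mu{20}\Big)\int_0^t|w|\,ds-o(1).$$

The last term accounts for the first slot and the last incomplete intervals, whose lengths are $o(1)$.

Put $R=(|x|^2+2P(q))^{1/2}$. Then $R=|x|+o(1)$ and
$$\dot R=(1+o(1))\big(w\cdot\alpha(e)+\langle d,e\rangle\big),\qquad \langle d,e\rangle\ge(3/8-o(1))\,a .$$
Hence $R(t)\ge R(0)+\varepsilon t/4-1$. This gives (2.2) and closes the induction.

Finally, $t_{k+1}-t_k\ge G/V_k$, and $V_k$ grows at most linearly with $t_k$. So $t_k\to\infty$, and the motion is defined for all $t\ge0$. ◁

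## 3. Unrestricted Inputs

A large input can overwhelm the free motion. It can create deep potential wells or stop the system with an impulse, so the hyperbolicity used in Section 2 need not survive. We show that such inputs still cannot keep all solutions bounded if the actuators have any relative error.

**Hypothesis (H2):** *The geodesic flow is Anosov.*

This holds for every metric of negative sectional curvature [1], and for the triple linkage of [11] with suitable parameters.

**Theorem 3.1:** *Assume (H2), and let $D,\varepsilon,\mu>0$. For every controller with delay $D$ there is $W_0$ with the following property. From every initial state of speed at least $W_0$, there is a closed-loop solution that satisfies (1.2) and*
$$\sup_{t\ge0}|x(t)|=\infty .$$
*The number $W_0$ depends on the controller only through a bound for $w$ on $[0,D)$.*

Since $\varepsilon,\mu>0$, there is $K_0\ge1$ such that the force in (2.3) satisfies $|f|\le K_0a$, and satisfies $\|f\|\le K_0a/W^2$ at every scale $W\ge1$. Define

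$$A(t,W):=\int_t^{t+W^{-1/2}}a(s)\,ds .$$

We call $(t,W)$ *quiet* if $A(t,W)\le2W^{3/4}$.

The proof rests on two lemmas, proved in the Appendix. Their constants and thresholds do not depend on the input.

**Lemma 3.2 (A Whole Speed Level Is Reachable in a Quiet Period):** *Let $W$ be sufficiently large, let $(t,W)$ be quiet, and let a state of speed $W$ be given at time $t$. There are $t^*\in[t,t+W^{-1/2}]$ and $V\ge W-K_0A(t,W)$ with the following property. For every solution $y$ of (2.3) with $|y(t^*)|=V$, some solution of (1.1), (1.2) starts from the given state and coincides with $y$ from time $t+W^{-1/2}$ on.*

**Lemma 3.3 (Some Solution Reaches a Quiet Period with Higher Speed):** *There is $c_*>0$ with the following property. Let $V$ be sufficiently large, and let any input on $[t^*,t^*+3D/4]$ be given. Then there are $t'\in[t^*+D/4,t^*+D/2]$ and a solution $y$ of (2.3) with $|y(t^*)|=V$ such that, for $W'=|y(t')|$, the pair $(t',W')$ is quiet and*

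$$W'-K_0A(t',W')\ge V+c_*. \tag{3.1}$$

**Proof of Theorem 3.1:** If $W_0$ is large, then $(0,W)$ is quiet for every $W\ge W_0$.

Suppose that the motion has been constructed up to a time $t$, that $W=|x(t)|$ is large, and that $(t,W)$ is quiet. The input is then determined on $[0,t+D)$. Lemma 3.2 gives $t^*$ and $V\ge W-2K_0W^{3/4}$. Since $W^{-1/2}<D/4$, the input is known on $[t^*,t^*+3D/4]$. Lemma 3.3 gives $t'$ and $y$.

Continue the motion by joining $y$ as in Lemma 3.2, and follow $y$ until $t'$. This continuation cannot alter the input on $[0,t+D)$, so it is a closed-loop solution.

The argument now repeats from $(t',W')$. Each repetition advances time by at least $D/4$. By (3.1), it also increases $V$ by at least $c_*$. The resulting solution exists for all time and is unbounded. ◁

## 4. Specialization to Fully Actuated Systems

Suppose that the $F_i$ span every tangent space, so that $\alpha_0:=\min_{SQ}|\alpha|>0$. Let $\mu\le\alpha_0/2$, and let $E=|x|^2/2+P(q)$ be the energy.

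Without delay, the bounded damping $w=-k\alpha(x)/(1+|x|)$ gives

$$\dot E\le|x|\Big(\varepsilon-\frac{k\alpha_0^2}{2}\frac{|x|}{1+|x|}\Big). \tag{4.1}$$

All solutions are therefore uniformly ultimately bounded if $\varepsilon<k\alpha_0^2/2$. The damping $w=-k\alpha(x)$ achieves this for every $\varepsilon$. So for these systems the failures in Sections 2 and 3 are caused by the delay.

Now fix $D,U>0$. Consider controllers with delay $D$, with $|w|\le U$, and with $w=0$ on $[0,D)$. The *critical speed* $v_c(\varepsilon)$ is the supremum of the numbers $v$ for which one such controller keeps bounded all solutions that satisfy (1.2) and $|x(0)|\le v$. Put
$$\bar\lambda:=\lim_{t\to\infty}t^{-1}\log\max_{SQ}\|d\Phi^t\|.$$

**Corollary 4.1:** *Let the system be fully actuated and let $0<\mu\le\alpha_0/2$. Suppose that there is a basic set with rate $\lambda$ as in Theorem 2.2. Then*

$$\frac1{\bar\lambda}\le\liminf_{\varepsilon\to0}\frac{D\,v_c(\varepsilon)}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{D\,v_c(\varepsilon)}{\log(1/\varepsilon)}\le\frac1\lambda. \tag{4.2}$$

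*The lower bound is achieved by a predictor feedback. If the sectional curvature is the constant $-\lambda^2$, then $v_c(\varepsilon)\sim\log(1/\varepsilon)/(\lambda D)$.*

**Proof:** The upper bound is Theorem 2.2, since $\gamma$ is arbitrary.

For the lower bound, take $\bar\lambda<\lambda_1<\lambda_2$ and put $V=\log(1/\varepsilon)/(\lambda_2D)$. For $t\ge D$, let $\hat x(t)$ be the state obtained from $x(t-D)$ by solving (1.1) for time $D$ with $w=0$ and $d=0$. Use

$$w(t)=-\frac{4\varepsilon}{\alpha_0^2}\,\frac{\alpha(\hat x(t))}{\max(V,|\hat x(t)|)}.$$

Then $w$ and $d$ are $O(\varepsilon)$. Let $|x(0)|\le V$ and put $E^*=V^2/2+\max P+2$. For small $\varepsilon$ we have $E<E^*-1$ on $[0,D]$.

At scale $V$, and as long as $E\le E^*$, the true and predicted speeds are at most $1+o(1)$. We measure errors here in the Sasaki metric of $TQ$. By the Jacobi equation, there is a fixed $\ell$ such that $\|d\Phi^\ell\|<e^{\lambda_1\ell}$ on $\{|x|\le1\}$. This bound persists on a slightly larger set when the rescaled potential force, which is $O(V^{-2})$, is added. Iterating it over the rescaled time $VD$ bounds the prediction error by $O(\varepsilon e^{\lambda_1VD})=o(1)$.

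If $E^*-1\le E\le E^*$, the speed is $V(1+o(1))$. Hence $\dot E\le|x|\,\varepsilon\,(1-2+o(1))<0$. So $E$ never reaches $E^*$, and $v_c(\varepsilon)\ge V$. Let $\lambda_2\to\bar\lambda$.

In constant curvature, take $\Lambda=SQ$ with the Liouville measure. Then $\bar\lambda=\lambda$. ◁

## 5. Illustrative Examples

**Example 5.1:** Consider a frictionless planar five-bar linkage with bars of equal length. One bar is fixed, and the others move in parallel planes so that they can cross. The configuration space is a closed orientable surface of genus four [12]. Give the bars any positive masses and moments of inertia, with or without gravity, and put a motor of bounded torque at every joint.

The forms $\alpha_i$ are the differentials of the joint angles. They are closed, and the mechanism is fully actuated. By (4.1), it tolerates disturbances of a fixed positive size when there is no delay. By Proposition 2.1(b) and Corollary 2.3, for every positive delay, every controller and every $\varepsilon>0$, a disturbance of size at most $\varepsilon$ drives the speed to infinity from some initial state. ◁

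**Example 5.2:** Consider the standard model with two joint angles,

$$M(q)\ddot q+C(q,\dot q)\dot q=u(t-\tau)+d(t),\qquad |u|\le U,$$

where $M$ is smooth, periodic and positive definite. Here $Q$ is a torus and $\alpha(x)=\dot q$.

If $M=I$, use $w(t)=-U\dot q(t-D)/(1+|\dot q(t-D)|)$. The difference $\dot q(t)-\dot q(t-D)$ is bounded. For $\mu\le1/2$, the derivative of the speed is therefore at most $\varepsilon-U/2+o(1)$ at high speed. All solutions are bounded if $\varepsilon<U/2$, whatever the delay.

Now choose $M$ so that some region of the torus is isometric to a hyperbolic pair of pants with collars. The geodesics that never leave the pair of pants form a basic set that is not a single orbit. It is mixing by the first step in the proof of Proposition 2.1. It is also invariant under reversal of the velocity, so it carries a reversal-invariant measure $\nu$, for which $\int\alpha\,d\nu=0$. Thus (H1) holds and Corollary 2.3 applies.

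Consequently, the usual structural properties of Euler–Lagrange models cannot imply robust global delay compensation with bounded torques. ◁

## 6. Concluding Remarks

The robustness of the second design in [13] cannot be extended to forward complete systems in general, by predictors or by any other method. The obstruction occurs in fully actuated mechanisms and at every positive delay. Under the hypotheses of Corollary 4.1, the disturbance that can be tolerated decreases exponentially with the product of speed and delay.

The results concern systems without viscous friction, which would create an absorbing set when the inputs are bounded. Theorem 3.1 needs both (H2) and $\mu>0$. We do not know whether unbounded inputs can overcome a purely additive disturbance. We also make no claim about the particular inertia matrices of serial manipulators.

## Appendix

**Proof of Proposition 2.1:** We first recall why, for $n=2$, a basic set that is not a single orbit is mixing. Such a set contains the corners of arbitrarily small nondegenerate quadrilaterals made of strong stable and unstable arcs. In a suspension with constant return time, these quadrilaterals close up. However, the canonical contact form vanishes on the arcs and equals $1$ on $X$. By Stokes' theorem, the gap in the flow direction equals the area enclosed on a transversal, which is nonzero. Fact (a) now gives mixing.

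(a) Exact forms have zero mean for every invariant measure, so one mixing basic set suffices. By [6], the smooth metrics that have a basic set other than a single orbit form a $C^2$-open and $C^2$-dense set. This settles $n=2$.

In any dimension, such a basic set contains two geometrically distinct closed geodesics, and it persists with them under perturbation. The ratio of their lengths is continuous in the metric. It can be varied by a conformal change supported near a point of only one of them. The ratio is therefore irrational on a residual set. This excludes a constant return time, so the basic set is mixing.

(b) Choose a free subgroup $\Gamma$ of rank two in the commutator subgroup of $\pi_1(Q)$. Its Cayley tree embeds quasi-isometrically in the universal cover. By the Morse lemma, every line of the tree lies within a fixed Hausdorff distance of a minimizing geodesic. The primitives of the $\alpha_i$ on the cover are Lipschitz and $\Gamma$-invariant, so they are uniformly bounded on these geodesics.

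Let $Y\subset SQ$ be the closure of the set of projected tangent vectors of these geodesics. Every invariant measure on $Y$ gives $\alpha$ zero mean. Segments of length at most $T$ in $Y$ realize exponentially many homotopy classes, so $Y$ has positive topological entropy, as in [8]. By the variational principle, $Y$ carries an ergodic measure $\nu_0$ of positive entropy.

We now use Katok's theorem ([17]; see [20] for flows). For a smooth flow without fixed points on a closed three-manifold, every ergodic measure of positive entropy is a weak limit of measures on hyperbolic periodic orbits that have transverse homoclinic orbits. By the Smale–Birkhoff theorem, each such orbit lies in a basic set that is not a single orbit. That set is mixing by the first paragraph. Approximating $\nu_0$ in this way proves (H1).

(c) By Fact (c), $SQ$ is a mixing basic set. The Liouville measure is invariant under reversal of the velocity, which changes the sign of $\alpha$. ◁

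**Proof of Lemma 2.4:** Let $\kappa\le1/2$ be a Hölder exponent of the splitting. Choose $\theta_1\in(e^{-\lambda},\theta)$, and continuous norms in which $d\Phi^1|_{E^s}$ and $d\Phi^{-1}|_{E^u}$ have norm less than $\theta_1$. Put $E^c=\operatorname{span}(X,Z)$.

Choose $z_j\in\Lambda$ within $\eta$ of $x_j$. Carry the splitting, the norms and the vectors $X,Z$ from $z_j$ to $x_j$ by parallel transport. Use exponential coordinates $\xi$ at $x_j$. Write $c=(c_1,c_2)$, with $c=0$ in case (i).

The additional force in (ii) is the vector field $(c_1\pi_1+c_2\pi_2)Z$. Moreover, $\operatorname{dist}(\Phi^1z_j,z_{j+1})\le C\eta$. By the variational equation and Hölder continuity, for small $c_0$, $\xi$ and $c$, the solution map from $j$ to $j+1$ has the form

$$\xi\mapsto A_j\xi+B_jc+g_j+R_j(\xi,c). \tag{A.1}$$

Here $A_j$ preserves the splitting. Its stable block and the inverse of its unstable block have norm at most $\theta_1$. Its central block is the shear $X\mapsto X$, $Z\mapsto Z+X$. The other terms satisfy $|g_j|\le Cb_j$ and

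$$B_jc=\int_j^{j+1}(c_1\pi_1+c_2\pi_2)(s)\,\big(Z+(j+1-s)X\big)\,ds,$$

$$|R_j(\xi,c)|\le C(\eta^\kappa+|\xi|+|c|)\big(|\xi|+|c|\,\mathbf 1_{\{p\le j<p+S\}}\big). \tag{A.2}$$

For a sequence $\phi=(\phi_j)$, put $\|\phi\|=\max_j|\phi_j|/\omega_j$. Consider the linear problem

$$\xi_{j+1}=A_j\xi_j+B_jc+\phi_j,\qquad \xi_0^s=0,\quad\xi_0^c=0,\quad\xi_J^u=0 .$$

In case (ii) we also require $\xi_J^c=0$ and treat $c$ as unknown. Summing the stable part forward and the unstable part backward gives

$$|\xi_j^s|+|\xi_j^u|\le C\sum_i\theta_1^{|j-i|}|\phi_i|\le C\|\phi\|\omega_j. \tag{A.3}$$

In case (ii), let $s_i$ be the mean of $\pi_i$. Transported to time $p$ by the shear, the contribution of $c$ to $\xi_J^c$ is $\sum_ic_i(Z+(p-s_i)X)$. We have $s_2-s_1\ge S/3$ and $|p-s_i|\le S$. So the condition $\xi_J^c=0$ determines $c$ uniquely, and

$$|c|\le C\sum_j\big(1+|j-p|/S\big)|\phi_j|\le CS\|\phi\|. \tag{A.4}$$

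Now sum the central part forward from $0$ for $j\le p+S$, and backward from $J$ for $j>p+S$. The powers of the shear grow linearly, so in both cases

$$|\xi_j|\le CS^2\|\phi\|\omega_j. \tag{A.5}$$

Consider the compact convex set of sequences with $\|\phi-g\|\le\beta/S$. On this set, (A.5) gives $|\xi_j|\le CS^2\beta\omega_j$. Applying the first bound in (A.4) to $g$ and the second to $\phi-g$ gives $|c|\le C\beta$. Since $S^2\eta\le\eta^\kappa$, inequality (A.2) yields

$$|R_j(\xi_j,c)|\le C\eta^\kappa S^2\beta\,\omega_j\le(\beta/S)\,\omega_j \tag{A.6}$$

when $c_0$ is small. The continuous map $\phi\mapsto(g_j+R_j(\xi_j,c))_j$ therefore sends the set into itself. By Brouwer's theorem it has a fixed point. This fixed point gives a true solution that satisfies (2.4).

If $x_j\in\Lambda$, take $z_j=x_j$. The orbit of $x_j$, at all speeds, is a smooth surface in $\hat\Lambda$ tangent to $E^c$. Hence
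$$\operatorname{dist}(y(j),\hat\Lambda)\le C(|\xi_j^s|+|\xi_j^u|+|\xi_j|^2).$$
Inequality (2.5) follows from (A.3), (A.5) and (A.6). ◁

**Proof of Lemma 2.5:** On a subinterval of fixed short length, both solutions $q_1,q_2$ lie in one chart of a fixed finite atlas. In that chart the equation is $\ddot q=\Xi(s,q,\dot q)$, where $\Xi$ has Lipschitz constant at most $C(1+\|f(s)\|)$. Write $\Xi_i$ for the value of $\Xi$ along $q_i$. Put $q=q_1+\chi(q_2-q_1)$, where $\chi$ is a fixed smooth step from $0$ to $1$. The residual is

$$\ddot\chi(q_2-q_1)+2\dot\chi(\dot q_2-\dot q_1)+(1-\chi)\Xi_1+\chi\Xi_2-\Xi(s,q,\dot q),$$

and it satisfies the stated bound. ◁

**Proof of Lemma 3.2:** Work at scale $W$, with the initial time moved to $0$. Let $\tilde a=a/W^2$ be the rescaled bound. Quietness gives $\int_0^{\sqrt W}\tilde a\,ds\le2W^{-1/4}$.

We use Lemma 2.4 with $\Lambda=SQ$ and a fixed $\theta$. Let $K$ be a multiple of $3$, to be chosen independently of $W$. Put

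$$L=\lceil\log^2W\rceil,\qquad p=L,\qquad S=KL,\qquad J=(K+2)L .$$

For large $W$ we have $J\le\sqrt W$. Divide $[p,p+S]$ into $K$ slots of length $L$, and let $m_i$ be the integral of $\tilde a$ over slot $i$. Let $[l,l+L]$ be a slot with the least integral, which we call $m_*$. Note that $m_*\ge\varepsilon L/W^2$.

Let $y^-$ solve (2.3) from the given state. Let $t^*$ be the time corresponding to $l+L$, and put $V=W|y^-(l)|$. Since $|f|\le K_0a$, the stated lower bound for $V$ holds.

Now let $y$ be any solution of (2.3) whose rescaled speed at time $l+L$ is $V/W$. By Fact (c), there is a geodesic of speed $V/W$ on $[l,l+L]$ that starts within $e^{-cL/2}$ of $y^-(l)$ and ends within $e^{-cL/2}$ of $y(l+L)$. Define $x_j$ by $y^-$ for $j\le l$, by this geodesic for $l<j<l+L$, and by $y$ for $j\ge l+L$. All defects lie in the chosen slot, and for large $W$

$$\beta\le CK_0m_*+Ce^{-cL/2}\le2CK_0m_* .$$

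All speeds are $1+O(W^{-1/4})$. So the hypotheses of Lemma 2.4 hold with $\eta=W^{-1/5}$ when $W$ is large.

Let $\pi_1$ equal $3\tilde a/(Km_i)$ on each slot $i$ of the first third, and zero elsewhere. Define $\pi_2$ in the same way on the last third. Since $m_i\ge m_*$, the additional force in Lemma 2.4(ii) is at most $C'K_0\tilde a/K$, where $C'$ does not depend on $K$. Fix $K$ so that this is at most $\tilde a/4$.

By (2.4), the resulting solution is within $CS^2\theta^L$ of $y^-$ on $[0,1]$, and within the same distance of $y$ on $[J-1,J]$. This distance is $o(W^{-2})$, whereas $\tilde a\ge\varepsilon W^{-2}$. Lemma 2.5 therefore performs both switches with an extra force of at most $\tilde a/4$. Together with the push $\tilde a/2$, the total disturbance satisfies (1.2). ◁

**Proof of Lemma 3.3:** Let $\Omega_t$ be the image of $\{|x|\le V\}$ under the flow of (2.3) from $t^*$ to $t$. Put

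$$M(t)=\max_{\Omega_t}|x|,\qquad \psi(t)=\int_{t^*}^t\frac{a(s)}{M(s)}\,ds .$$

The flow is a diffeomorphism, and the speed has no local maximum on $TQ$. So $M(t)$ is attained by a solution whose initial speed is exactly $V$.

The free motion and all forces that depend only on $(t,q)$ preserve Liouville volume. The push has divergence at least $(n-1)a/(2\sqrt{1+|x|^2})$. In particular the volume of $\Omega_t$ does not decrease, so $M\ge V\ge1$. The divergence on $\Omega_t$ is then at least $(n-1)a/(4M)$. Comparing $\Omega_t$ with $\{|x|\le M(t)\}$ gives the first inequality in

$$Ve^{\psi(t)/8}\le M(t),\qquad |\log M(t)-\log M(s)|\le K_0|\psi(t)-\psi(s)|. \tag{A.7}$$

The second follows from $|\dot M|\le K_0a$.

Let $s_0=t^*+D/4$. If $\psi(s_0)\le1$, then $M\le e^{K_0}V$ up to time $s_0$. In either case, for large $V$,

$$\psi(s_0)\ge16c_*/V,\qquad\text{where } c_*:=\varepsilon De^{-K_0}/64. \tag{A.8}$$

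We claim that some $t'\in[s_0,s_0+D/4]$ satisfies

$$\psi\big(t'+M(t')^{-1/2}\big)-\psi(t')\le M(t')^{-1/4}\min(1,\psi(t')). \tag{A.9}$$

Suppose not. Define $s_{i+1}=s_i+M(s_i)^{-1/2}$ until the sequence leaves the interval. It does so after finitely many steps, because $M$ is bounded there. Write $M_i=M(s_i)$ and $\psi_i=\psi(s_i)$, and put

$$H(z)=\int_z^\infty\frac{e^{-\sigma/32}}{\min(1,\sigma)}\,d\sigma .$$

The interval $[\psi_i,\psi_{i+1}]$ has an initial part of length $M_i^{-1/4}\min(1,\psi_i)$. On that part the integrand is at least $e^{-\psi_i/32}/(3\min(1,\psi_i))$. By (A.7), $e^{-\psi_i/32}\ge(V/M_i)^{1/4}$. Hence

$$H(\psi_i)-H(\psi_{i+1})\ge\tfrac13V^{1/4}(s_{i+1}-s_i).$$

Summing gives $H(\psi_0)\ge DV^{1/4}/12$. But (A.8) gives $H(\psi_0)=O(\log V)$. This is a contradiction for large $V$, and the claim follows.

Let $y$ attain $W'=M(t')$ at time $t'$. By (A.7) and (A.9), $M\le2W'$ on $[t',t'+(W')^{-1/2}]$. Therefore
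$$A(t',W')\le2(W')^{3/4}\min(1,\psi(t')),$$
so $(t',W')$ is quiet. For large $V$, this bound together with (A.7) and (A.8) gives

$$W'-K_0A(t',W')\ge W'e^{-\psi(t')/16}\ge Ve^{\psi(t')/16}\ge V+c_* ,$$

which is (3.1). ◁
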